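# Subjective Distortion with Metric Switching Costs: The Worst-Case Rate Loss of Markov and Memoryless Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abin, Gohari and Eckford gave two inner bounds, based on Markov and memoryless kernels, for lossy coding when the distortion depends on the previous reconstruction. We determine, up to absolute constants, how far these bounds can be improved in the worst case when the source is finite and i.i.d. and the distortion is a nonnegative fidelity term plus a metric switching cost on $q$ actions. Suppose an arbitrary code has rate at most $R$, and the kernel is allowed $\epsilon^{-1}\ln q$ times its distortion. For $\epsilon\ge1$, no kernel need be feasible at any rate. For $\epsilon$ below an absolute constant and every $R>0$, the worst-case extra rate, over all such instances and all $q$, is of order
$$\epsilon R+R\ln(1+\epsilon/R)+\epsilon\ln(1+R/\epsilon)$$
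for both inner bounds. The upper estimate is a new outer bound on the rate-distortion function, and explicit examples attain each of the three terms.

## I. Introduction

Picture a cell that runs one of $q$ metabolic programs. It pays when its program suits the environment badly, and it pays again to change programs. With a forecast, it could plan a few well-timed changes. Without one, it must react, which takes more changes and also more sensing, since it must learn exactly when to act. How much more information does the reacting cell need?

This question arises from the *subjective distortion* problem of Abin, Gohari and Eckford [1], a relative of context-dependent fidelity criteria [2]. Their rate-distortion function $R(D)$ describes an agent informed by a genie who knows the future. Their inner bounds use kernels that are nonanticipative in the sense of [3]. They show that the memoryless inner bound becomes an outer bound after an additive shift in distortion. For a metric switching cost, however, that shift is the diameter of the action space, which can be arbitrarily larger than $D$.

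When information is free, the problem is a metrical task system [4]. The worst-case ratio of randomized online cost to offline cost is then $\Theta(\log^2q)$ for adversarial inputs [5]–[7]. For the $k$-server problem with i.i.d. requests, the ratio was recently shown to be $\Theta(\log k)$ [8], [9]. Other work on stochastic inputs takes the best online policy as its benchmark [10], [11]. These results compare costs. To our knowledge, none of them controls the information rate.

Our contribution is the worst-case law for that rate, for finite i.i.d. sources and metric switching costs (Theorem 1). Two special cases illustrate it:

- At rates $R\ge1$, a memoryless kernel with time sharing needs rate at most $(1+O(\epsilon))R+O(\epsilon\ln(1/\epsilon))$ when its distortion is relaxed by the factor $\epsilon^{-1}\ln q$, for small $\epsilon$.
- At low rates, it may need order $R\ln(1/R)$, even with two actions and any fixed distortion factor.

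The proof borrows round trips from a fixed home [8]–[10], telescoping ratios of ball sizes [12], and the accounting of information across scales [6], [13].

Section II defines the loss and states the main theorem. Section III converts codes into kernels and derives the outer bound. Section IV gives the matching examples. The longer proofs are in the Appendix.

## II. Problem Setup and Main Result

### A. Setting

Rates are in nats. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

An *instance* consists of an i.i.d. source with law $p$ on a finite set $\mathcal X$, an action set $\mathcal Y$ of size $q\ge2$, and a distortion
$$d(x,y,\hat y)=\rho(x,y)+m(y,\hat y).\tag{1}$$
Here $\rho\ge0$ is finite and $m$ is a metric, except that distinct actions may be at distance zero.

As in [1], $R(D)$ is the infimum of the rates of block codes with $\limsup_n\frac1n\sum_t\mathbb E\,d(X_t,Y_t,Y_{t-1})\le D$, where $Y_0$ is fixed. An infimum over the empty set is $+\infty$.

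The startup-cost example of [1] is covered, because
$$\mathbb 1\{\hat y=0,\,y=1\}=\tfrac12|y-\hat y|+\tfrac12(y-\hat y).$$
The last term telescopes, so it affects neither $R(D)$ nor the inner bounds.

### B. The inner bounds

The Markov bound $\mathtt R_{I_1}(D)$ of [1] minimizes $I(X;Y|\hat Y)$ over kernels $P_{Y|X,\hat Y}$, subject to $\mathbb E\,d\le D$. Here $\hat Y$ is independent of $X$ and has the same law as $Y$. (The entropy expression in [1, Thm. 2] equals this mutual information.) The memoryless bound $\mathtt R_{I_2}(D)$ allows only kernels $P_{Y|X}$. An underline denotes the lower convex envelope.

Let $\mathtt R_{\rm c}(D)$ be the minimum of $I(X;Y,\hat Y)$ subject only to $\hat Y$ being independent of $X$ and $\mathbb E\,d\le D$. Its objective is convex and its constraints are linear in $P_{Y,\hat Y|X}$. Thus $\mathtt R_{\rm c}$ is convex, and
$$\mathtt R_{\rm c}\le\underline{\mathtt R}_{I_1}\le\underline{\mathtt R}_{I_2}.\tag{2}$$

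### C. The worst-case rate loss

**Definition 1.** For $j=1,2$, let
$$\Gamma_j(R,\epsilon)=\sup\Big[\underline{\mathtt R}_{I_j}\big(\epsilon^{-1}D\ln q\big)-R(D)\Big],$$
where the supremum is over all instances and all $D>0$ with $R(D)\le R$. Also let
$$F(R,\epsilon)=\epsilon R+R\ln\Big(1+\frac\epsilon R\Big)+\epsilon\ln\Big(1+\frac R\epsilon\Big),\qquad F(0,\epsilon)=0.$$

**Theorem 1.** *There are absolute constants $\epsilon_0,c,C>0$ such that, for every $R>0$ and $0<\epsilon\le\epsilon_0$,*
$$cF(R,\epsilon)\le\Gamma_1(R,\epsilon)\le\Gamma_2(R,\epsilon)\le CF(R,\epsilon).$$
*For $R>0$ and $\epsilon\ge1$, both $\Gamma_1$ and $\Gamma_2$ are infinite.*

*Proof.* Combine (2) with Theorem 2 and Proposition 3 below. ∎

*Remark 1.* The constants are not optimized, and we do not locate the transition between $\epsilon_0$ and $1$. Some restriction on $d$ is necessary. For a fair binary source and $d=\mathbb 1\{x\ne\hat y\}$, we have $R(D)\le\ln2$ for all $D>0$, while $\mathtt R_{\rm c}(D)=\infty$ for $D<1/2$.

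## III. Achievability and Outer Bound

### A. Single-letterization via nested descriptions

The coarse position of a slowly moving reconstruction says little about any one source letter. The next definition expresses this at all scales.

**Definition 2.** A *nested description with parameters $(b,\epsilon)$* consists of:

- a finite random variable $W$, jointly distributed with $X\sim p$, and an action $y(W)$;
- successively coarser partitions $\mathcal P_0,\mathcal P_1,\dots$ of the support of $W$;
- a number $\kappa(S)\ge1$ for each cell $S$ of each partition.

Write $S_k$ for the cell of $\mathcal P_k$ containing $W$, put $I_k=I(X;S_k)$, and let $\operatorname{diam}S$ be the $m$-diameter of $y(S)$. We require:

(a) $\kappa(S_0)\ge\kappa(S_1)\ge\cdots$ and $\mathbb E\,\kappa(S_0)^2\le3$;

(b) $\operatorname{diam}S\le2^kb\,\kappa(S)$ for $S\in\mathcal P_k$;

(c) $\sum_{k\ge0}2^kI_k\le\epsilon$, and $I_k=0$ for all large $k$.

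**Proposition 1.** *For any instance, let $D>0$, $R>R(D)$ and $0<\epsilon\le1$. There is a nested description with parameters $(C\epsilon^{-1}D\ln q,\ \epsilon)$ such that $I(X;W)\le R$ and $\mathbb E\,\rho(X,y(W))\le2D$.*

*Proof.* See Appendix A. ∎

### B. Achievability via memoryless kernels

**Proposition 2.** *Take a nested description with parameters $(b,\epsilon)$, where $0<\epsilon\le1$, and let $R>0$ satisfy $I(X;W)\le R$. There are a finite random variable $\mathbf Z$ independent of $X$, a home action $y^*(\mathbf Z)$, and a random action $Y$ with*
$$\mathbb E\,\rho(X,Y)\le8\,\mathbb E\,\rho(X,y(W)),\qquad\mathbb E\,m(Y,y^*)\le Cb,$$
$$I(X;Y|\mathbf Z)\le R+CF(R,\epsilon).$$

*Proof.* See Appendix B. ∎

The kernel sometimes leaves home at random, regardless of the source. These moves mask the necessary ones, and so reduce the information carried by their timing.

### C. Infeasibility via convex envelope

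**Theorem 2.** *There are absolute constants $\epsilon_0,C>0$ such that, for every instance, every $D>0$ with $R(D)<\infty$, and every $0<\epsilon\le\epsilon_0$,*
$$\underline{\mathtt R}_{I_2}\big(\epsilon^{-1}D\ln q\big)\le R(D)+CF(R(D),\epsilon).\tag{3}$$

*Proof.* Apply Propositions 1 and 2 with $R>R(D)$ and a parameter $\epsilon'\le1$. Each value $\mathbf z$ defines a memoryless kernel $P_{Y|X,\mathbf Z=\mathbf z}$. By the triangle inequality through $y^*$, its distortion is at most $\mathbb E[\rho(X,Y)+2m(Y,y^*)\mid\mathbf z]$.

The average of these distortions is at most $C_0D\ln q/\epsilon'$, for an absolute $C_0\ge1$. Jensen's inequality gives
$$\underline{\mathtt R}_{I_2}(C_0D\ln q/\epsilon')\le R+CF(R,\epsilon').$$
Set $\epsilon_0=1/C_0$ and $\epsilon'=C_0\epsilon$. Concavity in $\epsilon$ gives $F(R,\epsilon')\le C_0F(R,\epsilon)$. Finally, let $R\downarrow R(D)$. ∎

*Remark 2.* Let $R^*$ be the left side of (3). If $R^*=\infty$, then $R(D)=\infty$. Otherwise, since $F$ increases in $R$,
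$$\underline{\mathtt R}_{I_2}(D)\ \ge\ R(D)\ \ge\ R^*-CF(R^*,\epsilon).$$
This is a counterpart of [1, Thm. 3] with no dependence on the diameter of $m$ or the range of $\rho$.

## IV. Examples

The first example makes the loss infinite. The other three account for the three terms of $F$.

**Example 1 (avoidance).** Let $X$ be uniform on $\mathcal Y$, with $\rho=\mathbb 1\{x=y\}$ and $m=\mathbb 1\{y\ne\hat y\}$. This is the coupon-collector instance of [4].

**Example 2 (rare demands).** Let $\mathcal Y=\{0,1\}$ and $\mathcal X=\{0,1,*\}$, with $p(0)=p(1)=1/(2T)$. Put $\rho=T\,\mathbb 1\{x=1-y\}$ and $m=\mathbb 1\{y\ne\hat y\}$.

The remaining examples turn a cost $g(x,a)\ge0$ on a metric space $\mathcal A$ into information. Append to the source an independent uniform $M\in\mathbb Z_Q$, and let the actions be pairs $(a,u)\in\mathcal A\times\mathbb Z_Q$. Distances depend only on $a$. Put
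$$\nu(x,a)=\lceil Qe^{-g(x,a)}\rceil,\qquad\rho=\Lambda\,\mathbb 1\{u-M\notin\{0,\dots,\nu(x,a)-1\}\},$$
with $\Lambda$ large. To avoid the penalty, the agent must learn about $g(x,a)$ nats of $M$.

**Example 3 (one scale).** Let $\mathcal A=\{\pm1\}^h$ with $m=\mathbb 1\{a\ne\hat a\}$. Let $X$ be uniform on the signed unit vectors $\pm e_1,\dots,\pm e_h$. Take $Q=2^h$ and $g=\frac{h\ln2}2(1-\langle x,a\rangle)$.

**Example 4 (many scales).** Put $w_k(\tau)=2^{1-k}\operatorname{dist}(\tau,2^k\mathbb Z)\in[0,1]$. Let $\mathcal A$ consist of the vectors $(s_kw_k(\tau))_{k=1}^h$ with $s\in\{\pm1\}^h$ and $\tau\in\mathbb Z_{2^h}$, and let
$$m(a,\hat a)=\max_k2^{k-1}|a_k-\hat a_k|.$$
The source equals each of $\pm e_k$ with probability $2^{k-1}/T$, and is $0$ otherwise. Take $Q=2^{h+4}$ and $g=\|x\|_1-\langle x,a\rangle$. As in the diamond-like spaces of [7], one unit-speed path can make a fresh choice at every scale.

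**Proposition 3.** *For all $R>0$, we have $\Gamma_1(R,\epsilon)\ge cF(R,\epsilon)$ if $0<\epsilon\le1$, and $\Gamma_1(R,\epsilon)=\infty$ if $\epsilon\ge1$.*

*Proof.* See Appendix C. ∎

## Appendix

### A. Proof of Proposition 1

Put $v=2D$. Choose a power of two $n\ge2$ with $nv\ge\max m$, and a code of length $n$ with rate at most $R$ and distortion at most $v$. Let $T$ be uniform on $[n]$ and independent of everything else.

*1) Radii.* Consider the tree of dyadic intervals $J\subseteq[n]$, and write $J^+$ for the parent of $J$. Give the root radius $nv$. For any other $J$, set $r_J=r_{J^+}/2$ if $\{Y_t:t\in J\}$ has diameter at most $r_{J^+}/2$. Otherwise say that $J$ *stalls*, and set $r_J=r_{J^+}$. In either case the diameter is at most $r_J$.

Let $s_J$ count the stalls among $J$ and its ancestors, and write $s_t=s_{\{t\}}$. Then $r_J=v|J|2^{s_J}$. The stalled intervals with $s_J=i$ are disjoint, and the path moves more than $v|J|2^{i-1}$ inside each. Its expected total movement is at most $nv$, so
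$$\Pr(s_T\ge i)\le2^{1-i}.\tag{4}$$

*2) Labels.* Write $B(y,r)$ for a closed ball. Put $B_J=\bigcup_{t\in J}B(Y_t,r_J)$ if $|J|>1$, and $B_{\{t\}}=\{Y_t\}$. Given $(X^n,Y^n)$, draw independent points $A_J$ uniformly from $B_J$.

The label of $J$ is $(r_J,A_J)$, and $U_J$ lists the labels of $J$ and its ancestors. The root label is independent of $X^n$, because $B_{[n]}=\mathcal Y$. For $t\in J$ we have $m(A_J,Y_t)\le2r_J$. If $J$ is not the root, then also
$$B_J\subseteq B_{J^+}\subseteq B(A_{J^+},3r_{J^+})\subseteq B(Y_t,16r_J).\tag{5}$$

Call a radius $r=nv2^{-i}$ *critical* if $m$ takes a value in $(r/2,r]$. There are at most $\binom q2$ critical radii, and $J$ can stall only if $r_{J^+}$ is critical.

Define a reference law for the label of $J$ given $U_{J^+}$. It stalls with probability $q^{-2}$ at a critical radius, and never otherwise. It draws the point uniformly from $B(A_{J^+},3r_{J^+})$. Let $\ell_J\ge0$ be the log-ratio of the label's true probability given $Y^n$ to its reference probability.

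We sum $\ell_J$ over the nonroot intervals containing $t$.

- Each stall contributes at most $3\ln q$, including its point.
- All decisions not to stall contribute at most $\binom q2\ln\frac1{1-q^{-2}}\le\frac12$, since each radius is left at most once.
- The singleton's point contributes at most $\ln q$.
- By (5), every other point contributes at most $\ln\big(|B(Y_t,16r_J)|/|B(Y_t,r_J)|\big)$. These radii are distinct, so the terms telescope to at most $4\ln q$.

Hence
$$\sum_{J\ni t}\ell_J\le(6+3s_t)\ln q.\tag{6}$$

*3) Weighted information.* Define the following functions of $U_J$:
$$\mathcal D_J=\mathrm{KL}(P_{X_J|U_J}\|p^{\otimes J}),\qquad\omega_J=r_J2^{-s_J/4}=v|J|2^{3s_J/4}.$$
The ratio $\omega_J/\omega_{J^+}$ is either $1/2$ or $2^{-1/4}$. Conditionally on $U_{J^+}=u$,
$$\mathbb E[\mathcal D_J\mid u]=\mathrm{KL}(P_{X_J|u}\|p^{\otimes J})+I(X_J;r_J,A_J\mid u).$$
The last term is at most $I(Y^n;r_J,A_J\mid u)\le\mathbb E[\ell_J\mid u]$. The first terms, summed over two siblings, are at most $\mathcal D_{J^+}$, because divergence from a product law is superadditive.

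Let $a_i$ be the sum of $\mathbb E[\omega_J\mathcal D_J]$ over depth $i$. Then $a_0=0$ and
$$a_i\le2^{-1/4}\Big(a_{i-1}+2\sum_{J\text{ at depth }i}\mathbb E[\omega_J\ell_J]\Big).$$
Summing over $i$, then using (6) and (4), gives
$$\sum_J\mathbb E[\omega_J\mathcal D_J]\le Cnv\ln q\ \mathbb E\big[2^{3s_T/4}(6+3s_T)\big]\le Cnv\ln q.\tag{7}$$

*4) The description.* Set $X=X_T$, $W=(T,U_{\{T\}})$ and $y(W)=Y_T$. Then $\mathbb E\rho\le2D$. Since the source letters are independent, $I(X;W)\le\frac1n\sum_tI(X_t;Y^n)\le R$.

For $b>0$, let $J_k$ be the largest dyadic interval containing $T$ with $4\omega_J\le2^kb$. If there is none, let $J_k=\{T\}$. Let $\mathcal P_k$ be the partition generated by $(T,J_k,U_{J_k})$, and put $\kappa(S_k)=2^{s_{J_k}/4}$.

The intervals $J_k$ increase with $k$, and (4) gives $\mathbb E\,2^{s_T/2}\le1+\sqrt2$. This proves (a). A cell has diameter at most $4r_{J_k}=4\omega_{J_k}\kappa(S_k)$, and diameter zero if $J_k$ is a singleton. This proves (b).

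Given $T=t\in J$, the event $J_k=J$ is determined by $U_J$. The law of $X$ on the corresponding cell is therefore $P_{X_t|U_J}$. At the root this law is $p$, so $I_k=0$ for large $k$.

For a nonroot $J$, the event $J_k=J$ implies $2^kb<8\omega_J$. These values of $2^kb$ sum to at most $16\omega_J$. Also, $\sum_{t\in J}\mathrm{KL}(P_{X_t|U_J}\|p)\le\mathcal D_J$. Thus (7) yields
$$\sum_k2^kb\,I_k\le\frac{16}n\sum_J\mathbb E[\omega_J\mathcal D_J]\le CD\ln q.$$
Taking $b=C\epsilon^{-1}D\ln q$ proves (c). ∎

### B. Proof of Proposition 2

Put $\varphi(u)=u\ln u-u+1$. We use three elementary facts:

- $\varphi(u)\ge(1-u)^2/2$ on $[0,1]$;
- $\varphi(1+u)/u^2$ decreases from $1/2$ on $(0,\infty)$;
- $u(\ln u-1)_+\le\varphi(u)$.

**Lemma 1.** *Let $P\ll Q$ be laws on a finite set, and let $0<\beta\le1$. There is a kernel $G$ taking $Q$ to $P$ that changes an input drawn from $Q$ with probability at most $\beta+\sqrt{\mathrm{KL}(P\|Q)}$, and satisfies*
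$$\sum_uQ(u)\,\mathrm{KL}\big(G(u,\cdot)\,\big\|\,(1-\beta)\mathbb 1_u+\beta Q\big)\le\frac2\beta\,\mathrm{KL}(P\|Q).$$

*Proof.* Let $\ell=P/Q$ and $s=(1-\beta)\min(1,\ell)$. Couple $Q$ and $P$ by placing $sQ$ on the diagonal and coupling the remainders $(1-s)Q$ and $(\ell-s)Q$ independently. The remainders have mass $t\le\beta+\|P-Q\|_{\rm TV}$, so Pinsker's inequality gives the first claim.

Revealing which of the two components was used can only increase the divergence. The resulting divergence equals
$$\mathbb E_Q\Big[(1-\beta)\varphi(\min(1,\ell))+\beta\varphi\Big(\frac{1-s}\beta\Big)+\beta\varphi\Big(\frac{\ell-s}\beta\Big)\Big]-\beta\varphi\Big(\frac t\beta\Big).$$
Consider the three terms in brackets. If $\ell\le1$, the first and third sum to $\varphi(\ell)$, and the second is at most $(1-\ell)^2/(2\beta)\le\varphi(\ell)/\beta$. If $\ell>1$, only the third is nonzero, and it equals $\beta\varphi(1+(\ell-1)/\beta)\le\varphi(\ell)/\beta$. ∎

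*1) Parameters.* Let $i$ be the least integer with $\epsilon2^i\ge\min(R,1)$, and put
$$k_1=\max(i,0),\quad k_2=|i|,\quad\eta=2^{-k_1},\quad\delta=\epsilon2^{k_1-k_2}.$$
If $i\ge0$, then $\delta=\epsilon$, $\eta R\le\epsilon+\epsilon R$ and $R/\epsilon>2^{i-1}$. If $i<0$, then $R\le\delta<2R$ and $\epsilon/R\ge2^{k_2}$. In both cases,
$$\epsilon2^{k_1}\le2,\qquad(\eta+\epsilon)R+\delta(1+k_2)\le CF(R,\epsilon).\tag{8}$$

Set $\mathcal Q_0=\mathcal P_{k_1}$ and $\mathcal Q_j=\mathcal P_{k_2+j}$ for $j\ge1$. Write $I^{(j)}$ for the corresponding mutual informations. From (c), and from $I_0\le R\le\delta$ when $i<0$,
$$I^{(j)}\le\eta\delta2^{-j},\qquad\sum_{j\ge0}2^{k_2+j}I^{(j)}\le2\epsilon.\tag{9}$$

Let $\pi$ be the law of $W$, let $P(\cdot|x)$ be its conditional law, and put $L(x,S)=P(S|x)/\pi(S)$. For $u\in\mathcal Q_0$, define
$$\mu(u)=\frac{\pi(u)}{1+\eta+\epsilon\kappa(u)},\qquad\theta=\sum_u\mu(u),\qquad K=\frac{1+\eta}\theta.$$
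By Jensen's inequality and (a), $1/\theta\le1+\eta+2\epsilon\le4$. Hence $K\le8$ and $K\le1+C(\eta+\epsilon)$.

*2) Coarse matching.* Fix $x$ and place demand $\mu(z)$ at every $z\in\mathcal Q_0$. Each $u\in\mathcal Q_0$ receives capacity $P(u|x)$ in round $0$, and a further $\eta2^{-j}P(u|x)$ at the start of round $j\ge1$. In round $j\ge0$, within each $S\in\mathcal Q_j$, ship
$$f_j(z,u|x)=\frac{\operatorname{dem}(z)\operatorname{cap}(u)}{\max\{\operatorname{dem}(S),\operatorname{cap}(S)\}}$$
from $z$ to $u$. Here dem and cap are the amounts currently remaining.

This exhausts either the demand or the capacity of $S$. No shipment has yet crossed the boundary of $S$, so its remaining demand is at most $(\mu(S)-P(S|x))_+$. By (c), all demand is eventually shipped.

At the start of round $j\ge1$, we have $\operatorname{cap}(S)\ge\eta2^{-j}P(S|x)$ and $\operatorname{dem}(S)\ge\mu(S)-2P(S|x)$. One of these is at least $\eta2^{-j}\mu(S)/3$. Therefore
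$$f_j(z,u|x)\le\frac{6\cdot2^j}\eta\cdot\frac{\mu(z)P(u|x)}{\mu(S)}.\tag{10}$$

Give $(X,J,Z_0,V)$ the law $p(x)f_j(z,u|x)/\theta$, so that $J$ is now the round of the shipment. Then $Z_0\sim\mu/\theta$ is independent of $X$, and
$$\Pr(V=u\mid x)\le KP(u|x).\tag{11}$$

For $\sigma>0$ and $L\ge0$, we have $(\frac1{1+\sigma}-L)_+\le(1-L)_+^2/\sigma\le2\varphi(L)/\sigma$. Apply this with $\sigma=\eta+\epsilon\kappa(S)$, noting that (a) gives $\mu(S)\le\pi(S)/(1+\sigma)$. For $S\in\mathcal Q_j$, we obtain
$$\Pr(J>j,\ Z_0\subseteq S)\le\frac{8\pi(S)\,\mathrm{KL}(P_{X|S}\|p)}{\eta+\epsilon\kappa(S)}.\tag{12}$$
With (9), this gives $\Pr(J>j)\le8\delta2^{-j}$, and so $\mathbb EJ\le16\delta$.

A shipment out of $S\in\mathcal Q_j$ in round $j+1$ stays within a cell of diameter at most $2^{k_2+j+1}b\,\kappa(S)$. By (12) and (9), the expected diameter of the shipping cell, counted only when $J\ge1$, is at most $32b$.

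*3) Masking the coarse moves.* Let $E_j$ be the kernel on $\mathcal Q_0$ that resamples according to $\mu$ within the current cell of $\mathcal Q_j$. Put
$$N=\sum_{j\ge0}\gamma_jE_j,\qquad\gamma_j=2^{-k_2}4^{-j}\ \ (j\ge1),\qquad\gamma_0=1-\sum_{j\ge1}\gamma_j.$$
Then $\mu N=\mu$. Since $E_jE_{j'}=E_{\max(j,j')}$, we also have $N^2\le2N$ entrywise.

Draw $Z\sim\mu/\theta$ and then $Z_0\sim N(Z,\cdot)$, independently of $X$. Draw $(J,V)$ given $(X,Z_0)$ as in Step 2. The resampling cells with $j\ge1$ contribute expected diameter at most $\sum_{j\ge1}\gamma_j2^{k_2+j}b\sqrt3/\theta\le8b$. The resampling cell and the shipping cell both contain $Z_0$, so the larger one contains $Z$ and $V$. Thus
$$\mathbb E[\operatorname{diam}(Z\cup V);\ Z\ne V]\le40b.\tag{13}$$

Given $X=x$ and $Z=z$, write the law of $V$ as $s+t$, where $s$ comes from $J=0$ and $t$ from $J\ge1$. Since $s(u)\le N(z,u)$,
$$\mathrm{KL}(s+t\,\|\,N(z,\cdot))\le\sum_ut(u)\Big[1+\ln\Big(1+\frac{t(u)}{N(z,u)}\Big)\Big].$$
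Here
$$t(u)=\sum_{z_0,\ j\ge1}N(z,z_0)\frac{f_j(z_0,u|x)}{\mu(z_0)},\qquad N(z,u)\ge\frac12\sum_{z_0,\ j\ge1}N(z,z_0)\gamma_jE_j(z_0,u).$$

The function $(t,n)\mapsto t\ln(1+t/n)$ decreases in $n$. It is convex and homogeneous, hence subadditive. Applying it to these sums and using (10) gives
$$I(X;V|Z)\le\mathbb E[1+\ln(1+\Theta);\ J\ge1],$$
where $\Theta=12\cdot8^J2^{k_1+k_2}L(X,V)(1+\eta+\epsilon\kappa(V))$.

Because $\epsilon\le2^{k_2}\delta$, on the event $J\ge1$ we have
$$1+\ln(1+\Theta)\le C(J+k_2)+(\ln L(X,V)-1)_++\delta\kappa(V).$$
By (11), the last two terms have means at most $KI^{(0)}\le K\delta$ and $2K\delta$. Together with $\mathbb EJ\le16\delta$, this yields
$$I(X;V|Z)\le C\delta(1+k_2).\tag{14}$$

*4) Refinement.* For every $0\le k<k_1$ and $S\in\mathcal P_{k+1}$, independently draw a *default child* in $\mathcal P_k$ from $\pi(\cdot|S)$. Let $\mathbf Z$ consist of $Z$ and all the defaults. Follow the defaults from $Z$ down to a cell of $\mathcal P_0$, and let $y^*$ be an action of that cell.

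Set $V_{k_1}=V$. For $k=k_1-1,\dots,0$, obtain $V_k$ from the default child of $V_{k+1}$ by Lemma 1, with
$$Q=\pi(\cdot|V_{k+1}),\qquad P=P(\cdot|X,V_{k+1}),\qquad\beta=I_k/\epsilon.$$
If $I_k=0$, keep the default. Finally, draw $W'\sim P(\cdot|X,V_0)$ and put $Y=y(W')$.

Given $(X,V_{k+1})$, the default has law $Q$, so $V_k$ has law $P$. Hence (11) persists: the law of each $(X,V_k)$ is at most $K$ times that of $(X,S_k)$, and likewise for $(X,W')$ and $(X,W)$. Since $\rho\ge0$, this proves the fidelity bound.

The same domination and Lemma 1 give
$$I(X;V_k|V_{k+1},\mathbf Z)\le\frac{2K}\beta I(X;S_k|S_{k+1})\le2K\epsilon,$$
$$I(X;W'|V_0,\mathbf Z)\le K\,I(X;W|S_0)\le KR.$$
Now use the chain rule, (14), the inequality $\epsilon k_1\le\delta k_2$, and (8):
$$I(X;Y|\mathbf Z)\le KR+C\delta(1+k_2)\le R+CF(R,\epsilon).$$

It remains to bound $m(Y,y^*)$. The event $Z\ne V$ is covered by (13). If $Z=V$ and every default is kept, the distance is at most $\operatorname{diam}V_0$, whose mean is at most $Cb$.

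Otherwise the distance is at most $\operatorname{diam}V_{k+1}$, where $k$ is the first step that changes a default. By Lemma 1, domination, (a), (b) and Cauchy–Schwarz, these cases contribute at most
$$Cb\sum_{k<k_1}2^k\Big(\frac{I_k}\epsilon+\sqrt{I_k}\Big)\le Cb\Big(1+\sqrt{\epsilon2^{k_1}}\Big)\le Cb.\qquad∎$$

### C. Proof of Proposition 3

*1) Preliminaries.* We use the following consequence of [14, Thm. 5.5.1], quoted as [1, Thm. 1]. Suppose a kernel on finite blocks, repeated independently, gives average distortion at most $D$. Then $R(D)$ is at most its mutual information per letter.

We also use a moment bound. If $\Sigma$ is a sum of independent symmetric variables bounded by $1$, with variance $\sigma^2\ge1$, then $\mathbb E\Sigma^4\le4\sigma^4$. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge\sigma/2.\tag{15}$$

In Examples 3 and 4, choose the sequence $(A_t)$ from $(X_t)$ block by block, with entropy $\bar H$ and expected movement at most $D$ per letter. Choose each $u$ uniformly among the unpenalized values. Then
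$$R(D)\le\bar H+\overline{\mathbb Eg},\tag{16}$$
where the bar on $\mathbb Eg$ denotes the time average.

Conversely, any law feasible for $\mathtt R_{\rm c}(D')$ has $\mathbb E\,m(A,\hat A)\le D'$, and is penalized with probability at most $D'/\Lambda$. Fano's inequality gives $H(M|X,Y)\le\mathbb E\ln\nu(X,A)+o(1)$ as $\Lambda\to\infty$. Its rate is therefore at least
$$I(X;A,\hat A)+\mathbb E\ln\frac Q{\nu(X,A)}-o(1).\tag{17}$$
Here $\ln(Q/\nu)\ge g-e^g/Q$, and $\ln(Q/\nu)=g$ whenever $Qe^{-g}$ is an integer.

From now on, $D'=\epsilon^{-1}D\ln q$. By (2), it suffices to bound $\mathtt R_{\rm c}(D')-R(D)$ from below.

*2) Example 1.* Split the source greedily into maximal phases that miss a letter, and use a missing letter as the action in each phase. The phase lengths are i.i.d. with mean $q\sum_{j<q}1/j>q\ln q$.

By the renewal theorem, long blocks achieve some $D<1/(q\ln q)$. Their entropy per letter is at most $h_b(D)+D\ln q$, where $h_b$ is the binary entropy. This is below $R$ for large $q$.

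If $\hat Y$ is independent of $X$, then $X=\hat Y$ with probability $1/q$, and this forces $d\ge1$. For $\epsilon\ge1$ we have $D'<1/q$, so $\mathtt R_{\rm c}(D')=\infty$.

Assume $\epsilon\le1$ in the remaining steps.

*3) Example 2.* Suppose $R\le e^{-34}\epsilon$, and choose a power of two $T\in[4/R,8/R)$. Recursively bisect a block of length $T$ until each piece contains at most one letter other than $*$. The expected number of splits is at most $\sum_{j\ge0}2^j4^{-j}/2=1$.

Use a constant, unpenalized action on each piece. Describing the tree and the actions takes at most five bits on average. Hence $R(D)\le4/T\le R$ at $D=2/T$, and $D'\le2/(\epsilon T)\le1/4$.

For a law feasible at $D'$, put $E=\mathbb 1\{X=1-\hat Y\}$ and $S=\mathbb 1\{Y\ne\hat Y\}$. Then $E$ is independent of $\hat Y$ and has mean $1/(2T)$. Also $\Pr(S=1)\le D'$ and $\Pr(S=0|E=1)\le2D'\le1/2$. The rate is therefore at least
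$$I(E;S)\ge\frac1{2T}\mathrm{KL}(P_{S|E=1}\|P_S)\ge\frac1{4T}\ln\frac1{4D'}.$$
Subtracting $4/T$ gives
$$\Gamma_1\ge\frac R{32}\Big(\ln\frac\epsilon{2R}-16\Big)\ge\frac R{64}\ln\frac\epsilon R.$$
For larger $R$, monotonicity of $\Gamma_1$ in $R$ gives $\Gamma_1\ge c\epsilon$. So, for every $R>0$,
$$\Gamma_1(R,\epsilon)\ge cR\ln(1+\epsilon/R).\tag{18}$$

*4) Example 3.* Suppose $R\ge1$. Take $h=\lfloor R\rfloor$ and $T=\lceil16/\epsilon\rceil$, and write $\lambda=h\ln2/2$. On each block of length $hT^2$, use the constant action whose coordinates are the signs of the source sums.

By (15), the average of $\langle X,A\rangle$ is at least $1/(2T)$. With $D=1/(hT^2)$, (16) gives
$$R(D)\le\lambda\Big(1-\frac1{2T}\Big)+\frac{\ln2}{T^2}\le R.$$

Here $q=4^h$, so $D'\le1/(8T)$. Any feasible law has
$$\mathbb E\langle X,A\rangle=\mathbb E\langle X,A-\hat A\rangle\le2D'\le\frac1{4T}.$$
By (17), its rate is at least $\lambda(1-1/(4T))-o(1)$. Thus $\Gamma_1\ge h\ln2/(16T)$, and
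$$\Gamma_1(R,\epsilon)\ge c\epsilon R.\tag{19}$$
For $R<1$, (19) already follows from (18).

*5) Example 4.* Put $R_1=\min(R,1)$, and suppose $h=\lfloor\log_2(R_1/\epsilon)\rfloor\ge32$. Take $T=\lceil400/\epsilon\rceil$. Then $\bar p=\Pr(X\ne0)\le2^{h+1}/T\le R_1$, and $\ln q\le3h$.

Advance the clock $\tau$ once every $T$ letters. Hold $s_k$ fixed while $\tau$ runs through each interval $[j2^k,(j+1)2^k)$. Since $w_k$ vanishes where $s_k$ may change, each tick costs one unit of movement. We may thus take $D=1/T$.

Choose $s_k$ to be the sign of $\sum_tw_k(\tau_t)X_{t,k}$ over its window of $2^kT$ letters. The mean of $w_k$ over a period is $1/2$, so this sum has variance at least $4^{k-1}$. By (15), each coordinate contributes at least $1/(4T)$ to the average of $\langle X,A\rangle$. The signs have entropy at most $1/T$ per letter. By (16),
$$R(D)\le\bar p-\frac h{4T}+\frac1T\le R.$$

For a law feasible at $D'\le3h/400$, put $\Delta=A-\hat A$. Then $|\Delta_k|\le2\min(1,2^{-k}m(A,\hat A))$. Splitting the sum at $2^k=m(A,\hat A)$ gives $\sum_k2^k\Delta_k^2\le16\,m(A,\hat A)$.

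We have $\mathbb E\langle X,\hat A\rangle=0$, and $\cosh u-1\le u^2$ for $|u|\le2$. The variational formula for divergence, applied given $(A,\hat A)$, therefore yields
$$\mathbb E\langle X,A\rangle-I(X;A,\hat A)\le\mathbb E\sum_k\frac{2^k}T(\cosh\Delta_k-1)\le\frac{16D'}T\le\frac h{8T}.$$

Since $g=0$ when $X=0$, rounding in (17) costs at most $\bar pe^2/Q\le1/T$. The rate is thus at least $\bar p-h/(8T)-1/T-o(1)$. Hence $\Gamma_1\ge(h/8-2)/T\ge h/(16T)$, which gives
$$\Gamma_1(R,\epsilon)\ge c\epsilon\ln(1+R_1/\epsilon).\tag{20}$$
If $R_1<2^{32}\epsilon$, then (20) follows from (18) instead.

Finally, $\epsilon\ln(1+R/\epsilon)\le\epsilon\ln(1+R_1/\epsilon)+\epsilon R$. Adding (18)–(20) proves $\Gamma_1\ge cF$. ∎
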